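\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\Op}{\mathcal O}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\Large \textbf{Blow-up at the wall for controlled second grade fluids\\[1mm]
with Navier's slip law on the full stress}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}
\begin{abstract}\noindent
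We study unsteady second grade fluids in a smooth, bounded, simply connected plane domain, when Navier's slip law is imposed on the whole Cauchy stress. Without friction, and for initial data with zero wall shear rate, this is the globally well posed state equation of Arada and Cipriano. We show that neither restriction can be dropped. For every positive friction coefficient, a smooth force supported in any prescribed interior open set can drive the fluid from rest to a singularity at the wall in arbitrarily short time, and the velocity tracking problem may have no optimal solution with state in $H^3$. With or without friction, the smooth initial data whose solutions blow up are dense for the $H^2$ norm.\vspace{2mm}\\
{\bf Key words.} Second grade fluid, Navier slip law, finite-time blow-up, optimal control, Wunsch equation.\vspace{2mm}\\
{\bf AMS Subject Classification.} 35B44, 35Q35, 49J20, 76A05, 76D55.
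\end{abstract}

\section{Introduction and main results}

We ask whether the control-to-state mapping of a plane second grade fluid remains well defined when the slip condition involves the stress that the fluid actually exerts on the wall. The state equation reads
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t y+y\cdot\nabla y-\dive\mathbb S(y)+\nabla\pi=u&\quad\mbox{in } Q,\vspace{2mm}\\
\dive y=0&\quad\mbox{in } Q,\vspace{2mm}\\
y\cdot n=0,\qquad \left(\mathbb S(y)n\right)\cdot\tau+\gamma\, y\cdot\tau=0&\quad\mbox{on }\Sigma,\vspace{2mm}\\
y(0)=y_0&\quad\mbox{in }\Omega,
\end{array}\right.
\end{equation}
with the extra stress (see \cite{DF74})
\[
\mathbb S(y)=\nu A+\alpha\left(\partial_tA+y\cdot\nabla A+A\nabla y+\nabla y^\top A-A^2\right),
\qquad A=2Dy=\nabla y+\nabla y^\top,
\]
where $(\nabla y)_{ij}=\partial_jy_i$. Here $\Omega\subset\mathbb R^2$ is bounded and simply connected, its boundary $\Gamma$ is of class $C^\infty$, $n$ is the outer unit normal and $\tau=(-n_2,n_1)$. We write $I=\,]0,T[$, $Q=I\times\Omega$ and $\Sigma=I\times\Gamma$. The elastic modulus $\alpha>0$, the viscosity $\nu\geq0$ and the friction coefficient $\gamma\ge0$ are fixed, and $u$ is the control. After a change of pressure, the first equation takes the familiar form
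\begin{equation}\label{usual}
\partial_t\sigma(y)-\nu\Delta y+\curl\sigma(y)\times y+\nabla\pi=u,\qquad \sigma(y)=y-\alpha\Delta y .
\end{equation}

In dimension two, (\ref{usual}) is known for its good global behaviour, because the scalar $\curl\sigma(y)$ is transported without stretching. Global solutions in $H^3$ were obtained by Cioranescu and Ouazar \cite{CO84} for the no-slip condition (see also \cite{CG97}), and by Busuioc and Ratiu \cite{BR03} for the conditions
\begin{equation}\label{newt}
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0 .
\end{equation}
On this basis, Arada and Cipriano \cite{AC15} proved the existence of optimal controls and derived optimality conditions. Their work was continued in \cite{ACC} and \cite{ChC}. Global solvability persists if a friction term is added to (\ref{newt}); see the recent paper of Kinra \cite{K26}.

These slip conditions involve only the Newtonian part of the stress. Slip laws for the full stress were studied by Le Roux \cite{LR99}, who decomposed the problem into a Stokes type system and two transport equations and obtained classical solutions locally in time, or globally for small data. The steady problem with small forces is treated in \cite{TL03}. If $\gamma=0$ and $y_0$ satisfies (\ref{newt}), then $(\ref{state})_3$ reduces to (\ref{newt}); we claim no novelty for this reduction (cf.\ \cite{BI06}). To our knowledge, it was not known whether large solutions of (\ref{state}) are global in the remaining cases.

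We show that they need not be. The consequences for control concern the problem of \cite{AC15},
\[
(P)\quad\left\{\begin{array}{ll}
\mbox{minimize}&\displaystyle J(u,y)=\tfrac12\int_Q|y-y_d|^2\,dxdt+\tfrac\lambda2\int_Q|u|^2\,dxdt\vspace{2mm}\\
\mbox{subject to}&u\in U_{ad}\ \mbox{ and }\ y\in L^\infty(I;H^3(\Omega))\ \mbox{ solves (\ref{state})},
\end{array}\right.
\]
where $y_d\in L^2(Q)$, $\lambda\geq0$ and $U_{ad}$ is a bounded closed convex subset of $L^2(I;H(\curl;\Omega))$.

Let $V^k$ be the space of divergence-free fields in $H^k(\Omega)$ that are tangent to $\Gamma$. For such a field we set
\[
q_y=\curl\sigma(y),\qquad U_y=y\cdot\tau|_\Gamma,\qquad s_y=2(n\cdot Dy)\cdot\tau|_\Gamma,
\]
and call $U_y$ the \emph{slip velocity} and $s_y$ the \emph{wall shear rate}. Controls are extended by zero for $t>T$. For $y_0\in V^3$ and $u\in L^2(I;H(\curl;\Omega))$, system (\ref{state}) has a unique maximal solution $y\in C([0,T^*[\,;V^3)$ (Proposition \ref{apriori}). We say that $y$ \emph{blows up} if $T^*<\infty$. In that case
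\[
\sup_{t<T^*}\left(\|y(t)\|_{H^1}+\|q_y(t)\|_2\right)<\infty
\qquad\mbox{and}\qquad\int_0^{T^*}\|s_y(t)\|_{L^\infty(\Gamma)}\,dt=\infty .
\]
By interior elliptic regularity, $y$ then stays bounded in $H^3(\Omega')$ for every $\Omega'\Subset\Omega$, so the singularity is located at the wall.

\begin{theorem}\label{main1}
Let $\gamma>0$. For every $y_0\in V^3$ (for instance $y_0=0$), every $T>0$ and every nonempty open set $\Op\subset\Omega$, there is a control $u\in C^\infty_c(I\times\Op)$ for which the solution of $(\ref{state})$ blows up at a time $T^*<T$. The control vanishes for $t$ near $T^*$.

Consequently, if $y_0\in V^3$ satisfies $(\ref{newt})$, then $(\ref{state})$ is solvable on $[0,T]$ for all $u\in L^2(I;H(\curl;\Omega))$ if and only if $\gamma=0$.
\end{theorem}

The second result needs neither friction nor a force. It shows that the assumption made on $y_0$ in \cite{BR03} and \cite{AC15} is essential too.

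\begin{theorem}\label{main2}
Let $\gamma\geq0$, $y_0\in V^3$ and $u\in L^2(I;H(\curl;\Omega))$.

{\rm(i)} There is a constant $c_0$, depending only on $\Omega,\alpha,\nu,\gamma$, with the following property. Let
\[
K\geq c_0\left(1+\|y_0\|_{H^1}+\|q_{y_0}\|_2+\|u\|_{L^1(I;H(\curl))}\right).
\]
If $\partial_\tau U_{y_0}\leq-5K$ on an arc of $\Gamma$ on which $s_{y_0}$ takes both values $K$ and $-K$, then $T^*\le\frac1{2K}$.

{\rm(ii)} For every $\varepsilon>0$ there is $\tilde y_0\in V^3\cap C^\infty(\bar\Omega)$ with $\|\tilde y_0-y_0\|_{H^2}\le\varepsilon$ such that $T^*\leq\varepsilon$ for the control $u$ and all initial data in an $H^3$ neighbourhood of $\tilde y_0$.
\end{theorem}

Finally, the existence theorem of \cite{AC15} does not extend to any positive friction coefficient.

\begin{theorem}\label{main3}
Let $\gamma>0$, $\lambda\geq0$ and $y_0=0$. There are $y_d\in L^2(Q)$ and a closed segment $U_{ad}\subset C_c^\infty(Q)$ such that $(P)$ has admissible pairs but no optimal solution.
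\end{theorem}

No smallness of the control is claimed in Theorem \ref{main1}. We do not decide whether an unforced solution issued from data satisfying (\ref{newt}) can blow up when $\gamma>0$, and we do not discuss weak continuations beyond $T^*$.

The mechanism is the following. The slip law is an evolution equation for the wall shear rate,
\[
\partial_ts+U\partial_\tau s+2(\partial_\tau U)s+\tfrac\nu\alpha s=-\tfrac\gamma\alpha U\qquad\mbox{on }\Sigma,
\]
which does contain a stretching term. We prove that, in every domain, $s-2|\partial_\tau|U$ is bounded in $H^{3/2}(\Gamma)$ by quantities that obey a priori estimates. The wall therefore carries a perturbation of the Wunsch equation \cite{Wu10}, a member of the generalized Constantin--Lax--Majda family \cite{OSW08}. For that one-dimensional model, blow-up is due to Castro and C\'ordoba \cite{CC10}, Bauer, Kolev and Preston \cite{BKP16}, and Preston and Washabaugh \cite{PW18}. We borrow from \cite{BKP16} the Riccati structure along trajectories and the positivity of the function $F$ in Lemma \ref{riccati}. Two further difficulties appear here. The coupling with the interior must be estimated pointwise by weak norms. Moreover, with friction the zeros of $s$ no longer move with the fluid; we handle this with the topological principle of Wa\.zewski \cite{Wa47}. For Theorem \ref{main1} we use large controls acting for a short time, as in Coron's return method \cite{C96}, and a conjugation argument that accumulates the effect of friction on a small arc.

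Section 2 contains the elliptic and transport estimates. In Section 3 we reformulate the state equation and develop its local theory. The blow-up criterion is obtained in Section 4, and Section 5 shows how an interior control acts on the wall shear rate. The three theorems are proved in Section 6.

\section{Notation and preliminary results}

We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the $L^2$ scalar product and norm, $H(\curl;\Omega)=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$, and
\[
\mu=\tfrac\nu\alpha,\qquad\beta=\tfrac\gamma\alpha,\qquad N(y)=\|y\|_{H^1}+\|q_y\|_2 .
\]
Constants denoted by $c,c_0,c_1,c_2$ depend only on $\Omega,\alpha,\nu,\gamma$. A dilation of space only rescales these parameters, so we assume that $\Gamma$ has length $2\pi$. We identify it with $\mathbb R/2\pi\mathbb Z$ through the arclength $\theta$, and a prime denotes $\partial_\theta=\partial_\tau$. The Hilbert transform
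\[
\Hi g(\theta)=\tfrac1{2\pi}\,\mathrm{p.v.}\!\int_\Gamma g(\vartheta)\cot\tfrac{\theta-\vartheta}2\,d\vartheta
\]
has symbol $-i\sgn k$, and $\Lambda=\Hi\partial_\theta$ has symbol $|k|$. The operator $\Lambda^{-1}$ has symbol $|k|^{-1}$ for $k\neq0$ and annihilates constants.

Every $y\in V^k$ is of the form $\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$ with $\psi\in H^{k+1}\cap H^1_0$. Then $\omega=\curl y=\Delta\psi$, $q=\omega-\alpha\Delta\omega$ and $U=\partial_n\psi$; we drop the index $y$ when no confusion is possible. If $\kappa$ is the curvature, so that $n'=\kappa\tau$ and $\tau'=-\kappa n$, then on $\Gamma$
\begin{equation}\label{frame}
(\nabla y)\tau=U'\tau-\kappa Un,\qquad(\nabla y)n=(s+\kappa U)\tau-U'n,\qquad\omega=s+2\kappa U .
\end{equation}

\begin{lemma}\label{iso}
For every integer $k\geq2$, the mapping $y\mapsto(q_y,s_y)$ is an isomorphism from $V^k$ onto $H^{k-3}(\Omega)\times H^{k-3/2}(\Gamma)$. Its inverse is denoted by $\Y$. Moreover,
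\begin{equation}\label{Nbound}
N(y)\leq c\left(\|q_y\|_2+\|s_y\|_{H^{-1/2}}\right)\qquad\mbox{for all } y\in V^3 .
\end{equation}
\end{lemma}
\pf Solving two Dirichlet problems, we see that $y\mapsto(q,\omega|_\Gamma)$ is an isomorphism between these spaces. By (\ref{frame}), our mapping is a compact perturbation of it. Green's formula gives
\[
\|y\|_2^2+2\alpha\|Dy\|_2^2=\alpha\int_\Gamma sU\,d\theta-\langle q,\psi\rangle .
\]
With Korn's inequality, this yields injectivity and (\ref{Nbound}). The Fredholm alternative completes the proof.\qed

The next lemma is the link with the one-dimensional model. It is important that no term of order zero, such as $\kappa U$, appears in it.

\begin{lemma}\label{key}
Every $y\in V^3$ satisfies $\|s-2\Lambda U\|_{H^{3/2}(\Gamma)}\leq cN(y)$. Consequently,
\begin{equation}\label{split}
U=v+b,\qquad v=\tfrac12\Lambda^{-1}s,\qquad\|b\|_{H^{5/2}}+\|v\|_{H^{1/2}}+\|s\|_{H^{-1/2}}\leq cN(y).
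\end{equation}
\end{lemma}
\pf Since $\|U\|_{H^{1/2}}\leq c\|y\|_{H^1}$, (\ref{split}) follows from the first assertion. By density we may assume that $y$ is smooth.

\step{Step 1. Reduction to a biharmonic stream function.} Let $\psi_1\in H^2_0(\Omega)$ solve $\Delta^2\psi_1=\Delta^2\psi=(\omega-q)/\alpha$. Then $\|\psi_1\|_{H^4}\leq cN(y)$. The field $\nabla^\perp\psi_1$ has zero slip velocity, and its wall shear rate is bounded in $H^{3/2}$ by $cN(y)$. After subtracting it, we may assume that $\Delta^2\psi=0$.

For smooth functions on $\Gamma$, write $f\simeq g$ if for each $k$ the norm $\|f-g\|_{H^k}$ is at most $\|y\|_{H^1}$ times a constant depending on $k$ and $\Omega$. We shall prove that $s\simeq2\Lambda U$.

\step{Step 2. Two smoothing operators.} Identify $\mathbb R^2$ with $\mathbb C$ and let $z(\theta)$ parametrize $\Gamma$, so that $z'=\tau=in$. Let $g$ be smooth with $\|g\|_{H^{-1/2}}\leq c\|y\|_{H^1}$. For a fixed smooth function $a$, the commutator $[\Hi,a]$ has a smooth kernel, so $\Hi(ag)\simeq a\Hi g$. If $g$ is the trace of a holomorphic function, Plemelj's formula reads
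\[
g(\theta)=\tfrac1{\pi i}\,\mathrm{p.v.}\!\int_\Gamma\tfrac{z'(\vartheta)}{z(\vartheta)-z(\theta)}\,g(\vartheta)\,d\vartheta .
\]
The kernel differs from $\frac12\cot\frac{\vartheta-\theta}2$ by a smooth function. Hence $\Hi g\simeq-ig$ and $\Hi\bar g\simeq i\bar g$.

\step{Step 3. Goursat's representation.} As $\omega$ is harmonic, $\omega=4\,\mathrm{Re}\,\varphi_z$ with $\varphi$ holomorphic and smooth up to $\Gamma$. We normalize $\varphi$ so that $\varphi$ and $\mathrm{Im}\,\varphi_z$ have zero mean in $\Omega$. The Cauchy--Riemann equations and the Ne\v cas inequality give
\[
\|\mathrm{Im}\,\varphi_z\|_2\le c\|\nabla\,\mathrm{Im}\,\varphi_z\|_{H^{-1}}\leq c\|\omega\|_2,
\]
and so $\|\varphi\|_{H^1(\Omega)}\leq c\|y\|_{H^1}$. The function $2\partial_{\bar z}\psi-\varphi-z\overline{\varphi_z}$ is annihilated by $\partial_z$, so it equals $\bar\chi$ for some holomorphic $\chi$. On $\Gamma$ we thus have
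\[
Un=\varphi+z\overline{\varphi_z}+\bar\chi,\qquad\varphi_z=\bar\tau\varphi' .
\]
It follows that the traces of $\varphi$, $\varphi_z$ and $\chi$ are bounded in $H^{-1/2}$ by $c\|y\|_{H^1}$. By Step 2,
\[
n\Hi U\simeq\Hi(Un)\simeq-i\varphi+i\left(z\overline{\varphi_z}+\bar\chi\right)=iUn-2i\varphi,
\]
that is, $\varphi\simeq\frac n2(U+i\Hi U)$. Differentiating along $\Gamma$, we find
\[
\varphi_z\simeq\tfrac\kappa2(U+i\Hi U)-\tfrac i2U'+\tfrac12\Lambda U .
\]
Therefore $\omega\simeq2\kappa U+2\Lambda U$, and (\ref{frame}) gives $s\simeq2\Lambda U$.\qed

We end this section with the linear equation on $\Gamma$
\begin{equation}\label{lin}
\partial_ts+Us'+2U's+\mu s=-\beta U,\qquad s(0)=s_0 .
\end{equation}
In the next lemma, $\mu$ and $\beta$ may be any nonnegative numbers, and $c$ depends only on $\beta$.

\begin{lemma}\label{transport}
Let $U\in L^1(0,t_0;H^{5/2})$ and $s_0\in H^{3/2}$. Equation $(\ref{lin})$ has a solution $s\in C([0,t_0];H^{3/2})$, which is unique in $L^\infty(0,t_0;L^2)$, and
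\begin{align}
\|s(t)\|_{H^1}&\leq\|s_0\|_{H^1}+c\int_0^t\left(\|U'\|_\infty\|s\|_{H^1}+(1+\|s\|_\infty)\|U\|_{H^2}\right),\label{tr1}\\
\|s(t)\|_{H^{3/2}}&\leq c\,e^{c\int_0^t\|U\|_{H^2}}\left(\|s_0\|_{H^{3/2}}+\int_0^t(1+\|s\|_{H^1})\|U\|_{H^{5/2}}\right).\label{tr2}
\end{align}
Moreover, $s(t_0)\in H^1$ depends continuously on $(U,\mu)\in L^1(0,t_0;H^{5/2})\times[0,\infty[$.
\end{lemma}
\pf The flow of $U$ consists of $C^1$ diffeomorphisms whose derivatives lie between $\exp(\pm\int\|U'\|_\infty)$. Composition with the flow is thus bounded and strongly continuous on $L^2$, on $H^1$ and, by interpolation, on $H^{1/2}$. Functions in $H^1$ are multipliers of these three spaces. By Duhamel's formula and Gronwall's lemma, for $k\in\{2,3\}$ and $r\in\{0,\frac12,1\}$ the equation $\partial_tg+Ug'+(kU'+\mu)g=h$ is uniquely solvable in $C([0,t_0];H^r)$, with
\[
\|g(t)\|_{H^r}\leq c\,e^{c\int_0^t\|U\|_{H^2}}\left(\|g(0)\|_{H^r}+\int_0^t\|h\|_{H^r}\right).
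\]
We apply this to (\ref{lin}) with $r=0,1$, and with $r=\frac12$ to
\[
\partial_ts'+Us''+(3U'+\mu)s'=-2U''s-\beta U' .
\]
This gives existence and (\ref{tr2}). The $L^2$ energy estimates for the two equations give (\ref{tr1}). The case $r=0$, applied to a difference of solutions, shows that $s(t_0)$ is continuous in $L^2$ with respect to $(U,\mu)$. We conclude by interpolation with the bound in $H^{3/2}$.\qed

\section{State equation}

In this section $y_0\in V^3$, $u\in L^2(I;H(\curl;\Omega))$, and $q_0,s_0$ stand for $q_{y_0},s_{y_0}$.

\begin{definition}
A solution of $(\ref{state})$ on $[0,t_0]$ is a function $y\in L^\infty(0,t_0;V^3)\cap H^1(0,t_0;V^2)$ that satisfies $(\ref{state})$ almost everywhere for some $\pi\in L^2(0,t_0;H^1(\Omega))$.
\end{definition}
For such a function $\mathbb S(y)\in L^2(0,t_0;H^1(\Omega))$, so the slip law makes sense.

\begin{lemma}\label{reform}
A function $y\in L^\infty(0,t_0;V^3)$ is a solution of $(\ref{state})$ if and only if
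\begin{equation}\label{system}
\left\{\begin{array}{lll}
\partial_tq+y\cdot\nabla q+\mu q=\mu\curl y+\curl u&\quad\mbox{in }\Omega,&\quad q(0)=q_0,\vspace{2mm}\\
\partial_ts+Us'+2U's+\mu s=-\beta U&\quad\mbox{on }\Gamma,&\quad s(0)=s_0 .
\end{array}\right.
\end{equation}
In that case $y\in C([0,t_0];V^3)$.
\end{lemma}
\pf If (\ref{system}) holds, then $(\partial_tq,\partial_ts)\in L^2(0,t_0;H^{-1}\times H^{1/2})$, and $y\in H^1(0,t_0;V^2)$ by Lemma \ref{iso}. Since
\[
\dive\mathbb S(y)=\nu\Delta y+\alpha\left(\partial_t\Delta y+y\cdot\nabla\Delta y+\nabla y^\top\Delta y+\tfrac14\nabla|A|^2\right),
\]
the first line of (\ref{system}) is the curl of $(\ref{state})_1$. The two are equivalent because $\Omega$ is simply connected. On $\Gamma$, (\ref{frame}) gives $A\tau=2U'\tau+sn$ and $An=s\tau-2U'n$. Hence
\[
\tau\cdot(y\cdot\nabla A)n=U(s'-4\kappa U'),\qquad
\tau\cdot(A\nabla y+\nabla y^\top A)n=2U's+4\kappa UU',\qquad\tau\cdot A^2n=0 .
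\]
The curvature cancels, and $(\mathbb S(y)n)\cdot\tau=\nu s+\alpha(\partial_ts+Us'+2U's)$. This gives the second line of (\ref{system}). Finally, $y$ is Lipschitz and tangent to $\Gamma$, so $q\in C([0,t_0];L^2)$ by the method of characteristics, while $s\in C([0,t_0];H^{3/2})$ by Lemma \ref{transport}.\qed

We prove local existence by a splitting of the kind used in \cite{LR99}. We allow for a given background field $\bar y$, which will be needed in Section 5.

\begin{proposition}\label{local}
For every $B>0$ there is $R>0$ with the following property. Let $t_0\leq1/R$, $\bar y\in C([0,t_0];V^3)$, $f\in L^2(0,t_0;L^2)$ and $z_0\in V^3$, with
$\|z_0\|_{H^3}+\|f\|_{L^1(0,t_0;L^2)}+\|\bar y\|_{L^1(0,t_0;H^3)}\leq B$.
Then there is $z\in C([0,t_0];V^3)$ such that $z(0)=z_0$, $\|z(t)\|_{H^3}\leq R$ and, with $y=\bar y+z$,
\begin{equation}\label{back}
\partial_tq_z+y\cdot\nabla q_z+\mu q_z=\mu\curl y+f,\qquad
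\partial_ts_z+U_ys_z'+2U_y's_z+\mu s_z=-\beta U_y .
\end{equation}
\end{proposition}
\pf Let $\mathcal K$ be the closed convex set of all $\tilde z\in C([0,t_0];V^2)$ with $\|\tilde z\|_{L^\infty(0,t_0;H^3)}\leq R$. For $\tilde z\in\mathcal K$ put $y=\bar y+\tilde z$, solve the linear equations (\ref{back}) with initial values $(q_{z_0},s_{z_0})$, and let $z$ be the image of the solution under $\Y$. Since $\|y\|_{L^1(0,t_0;H^3)}\leq B+1$, Lemmas \ref{iso} and \ref{transport} bound $z$ in $C([0,t_0];V^3)$ by a number that depends only on $B$. We take this number as $R$.

The equations also bound $z$ in $H^1(0,t_0;V^2)$, so the range of $\tilde z\mapsto z$ is relatively compact in $\mathcal K$. If $\tilde z_k\to\tilde z$ in $\mathcal K$, the convergence holds in $C([0,t_0];C^1(\bar\Omega))$ by interpolation. Every limit point of $(z_k)$ then solves the linear equations associated with $\tilde z$, and by uniqueness the mapping is continuous. Schauder's theorem provides a fixed point.\qed

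\begin{proposition}\label{apriori}
Problem $(\ref{state})$ has a unique maximal solution $y\in C([0,T^*[\,;V^3)$, and
\begin{equation}\label{NE}
N(y(t))\leq cE\quad\mbox{for } t<T^*,\qquad\mbox{where }\ E=N(y_0)+\|u\|_{L^1(I;H(\curl))} .
\end{equation}
The norm $\|y(t)\|_{H^3}$ is bounded by an increasing function of $\|y_0\|_{H^3}+E+t+\int_0^t\|s\|_\infty$. In particular, $\int_0^{T^*}\|s\|_\infty\,dt=\infty$ if $T^*<\infty$. If $\gamma=0$ and $s_0=0$, then $s\equiv0$ and $T^*=\infty$.
\end{proposition}
\pf Local existence follows from Lemma \ref{reform} and Proposition \ref{local}, with $\bar y=0$ and $f=\curl u$.

\step{Step 1. Energy estimate and uniqueness.} For every $\phi\in V^1$,
\begin{equation}\label{weak}
(\partial_ty+y\cdot\nabla y,\phi)+(\mathbb S(y),D\phi)+\gamma\int_\Gamma y\cdot\phi\,d\theta=(u,\phi).
\end{equation}
Set $|y|_\alpha^2=\|y\|_2^2+2\alpha\|Dy\|_2^2$, which is equivalent to $\|y\|_{H^1}^2$. We have $(y\cdot\nabla A,A)=0$ and $(A\nabla y+\nabla y^\top A-A^2):A=0$. The choice $\phi=y$ thus gives
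\[
\tfrac12\tfrac d{dt}|y|_\alpha^2+2\nu\|Dy\|_2^2+\gamma\|U\|_2^2=(u,y),
\]
so $\|y(t)\|_{H^1}\leq cE$. The first line of (\ref{system}) yields
$\|q(t)\|_2\leq\|q_0\|_2+\sup\|\curl y\|_2+\|\curl u\|_{L^1(I;L^2)}$, and (\ref{NE}) follows.

Let $y_1,y_2$ be solutions for the controls $u_1,u_2$, and test the difference of their equations with $z=y_1-y_2$. We use $(y_1\cdot\nabla Dz,Dz)=0$, $|(z\cdot\nabla Dy_2,Dz)|\leq c\|z\|_{L^4}\|y_2\|_{W^{2,4}}\|z\|_{H^1}$, and $H^3\subset W^{1,\infty}$ for the other terms. The result is
\begin{equation}\label{diff}
\tfrac d{dt}|z|_\alpha^2\leq c\left(1+\|y_1\|_{H^3}+\|y_2\|_{H^3}\right)|z|_\alpha^2+\|u_1-u_2\|_2^2,
\end{equation}
which implies uniqueness.

\step{Step 2. Continuation.} The argument is that of \cite{BKM84}. Let $\ell=e+\|s\|_{H^1}$. Splitting the integral that defines $\Hi s$ at distance $\ell^{-2}$, and using $H^1\subset C^{1/2}$, we obtain $\|\Hi s\|_\infty\leq c(1+\|s\|_\infty\log\ell)$. By (\ref{split}) and (\ref{NE}),
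\[
\|U'\|_\infty\leq\|\Hi s\|_\infty+cE,\qquad\|U\|_{H^r}\leq c\left(E+\|s\|_{H^{r-1}}\right)\quad\mbox{for } r=2,\tfrac52 .
\]
Hence (\ref{tr1}) gives $\ell(t)\leq\ell(0)+c(1+E)\int_0^t(1+\|s\|_\infty)\,\ell\log\ell$, which bounds $\ell$. Then (\ref{tr2}) and Gronwall's lemma bound $\|s\|_{H^{3/2}}$, and Lemma \ref{iso} bounds $\|y\|_{H^3}$. As long as this norm is bounded, Proposition \ref{local} extends the solution by a fixed time. If $\beta=0$ and $s_0=0$, then $s\equiv0$ by Lemma \ref{transport}, and the solution is global.\qed

\begin{proposition}\label{stable}
Fix $y_0$, and let $u_k\to u$ in $L^2(I;H(\curl;\Omega))$. If $T^*(u)>t_0$, then $T^*(u_k)>t_0$ for large $k$, and $(q_k(t_0),s_k(t_0))\to(q(t_0),s(t_0))$ in $L^2(\Omega)\times H^1(\Gamma)$.
\end{proposition}
\pf Let $t_k$ be the supremum of the times $t\leq t_0$ such that $y_k$ exists on $[0,t]$ and satisfies $\|s_k\|_\infty\leq1+\max_{[0,t_0]}\|s\|_\infty$ there. By Proposition \ref{apriori}, $t_k<T^*(u_k)$ and the norms of $y_k$ in $C([0,t_k];H^3)$ are bounded. By (\ref{diff}) and interpolation, $\max_{[0,t_k]}\|y_k-y\|_{H^{5/2}}\to0$. Thus $\max_{[0,t_k]}\|s_k-s\|_{H^1}\to0$, and $t_k=t_0$ for large $k$. The flows of $y_k$ preserve area and converge uniformly to that of $y$, together with their inverses. Integrating $(\ref{system})_1$ along characteristics, we conclude that $q_k(t_0)\to q(t_0)$ in $L^2$.\qed

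\section{Wall equation and blow-up criterion}

Let $y$ be a maximal solution, with $E$ as in (\ref{NE}) and $v,b$ as in (\ref{split}). We set
\[
m=\tfrac12s,\qquad w=v'=-\Hi m,\qquad F=-vv''-\Hi(v\Hi v'') .
\]
A dot denotes the derivative along the trajectories of $U$ on $\Gamma$.

\begin{lemma}\label{riccati}
The function $F$ is continuous and nonnegative, and $w,m$ are of class $C^1$ along every trajectory. There is $c_1\geq1$ such that, for every $K\geq c_1(1+E)$, we have $|U'-w|\leq K$ and
\begin{align}
\dot w&\leq m^2-w^2-F+K|w|+K^2+K^2\left(1+F/K^2\right)^{1/4},\label{ric1}\\
|\dot m+2wm|&\leq K|m|+K^2\left(1+F/K^2\right)^{1/4}.\label{ric2}
\end{align}
\end{lemma}
\pf We proceed in four steps.

\step{Step 1. The equations.} Since $U'=w+b'$, the second line of (\ref{system}) becomes
\begin{equation}\label{eqm}
\partial_tm+Um'=-2wm-(2b'+\mu)m-\tfrac\beta2U .
\end{equation}
Applying $-\Hi$ to the same line gives $\partial_tw=\Hi(Um'+2U'm)-\mu w+\frac\beta2\Hi U$. Let $\bar m$ be the mean of $m$, so that $m=\bar m+\Hi w$. By the definition of $F$ and the classical identity $2\Hi(w\Hi w)=(\Hi w)^2-w^2$ for functions with zero mean,
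\[
\Hi(vm')=-F-vw',\qquad2\Hi(wm)=m^2-\bar m^2-w^2 .
\]
Furthermore, $\Hi(bm'+2b'm)=-bw'-2b'w+\mathcal R$ with $\mathcal R=[\Hi,b]m'+2[\Hi,b']m$. Therefore
\begin{equation}\label{eqw}
\partial_tw+Uw'=m^2-w^2-F-(2b'+\mu)w-\bar m^2+\mathcal R+\tfrac\beta2\Hi U .
\end{equation}

\step{Step 2. The sign of $F$} (see \cite{BKP16}). In Fourier series,
\[
F=\sum_{j,k}k^2\left(1-\sgn k\,\sgn(j+k)\right)\hat v_j\hat v_k\,e^{i(j+k)\theta}.
\]
Only indices of opposite signs contribute, and for these the coefficients of $(j,k)$ and $(k,j)$ add up to $2\min(j^2,k^2)$. Hence
\begin{equation}\label{Fsum}
F=2\sum_{j,k\geq1}\min(j,k)^2\,\hat v_j\overline{\hat v_k}\,e^{i(j-k)\theta}
=2\sum_{l\geq1}(2l-1)|\phi_l|^2,\qquad\phi_l=\sum_{k\geq l}\hat v_ke^{ik\theta}.
\end{equation}
The double series is dominated by $2(\sum_{k\geq1}k|\hat v_k|)^2\leq c\|v\|_{H^{5/2}}^2$. So the computation is justified, and $F$ is continuous in $(t,\theta)$.

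\step{Step 3. Coupling with the interior.} We have
\[
\mathcal R=\sum_{j,k}(k+2j)\left(\sgn(j+k)-\sgn k\right)\hat b_j\hat m_k\,e^{i(j+k)\theta}.
\]
The coefficient vanishes unless $j\neq0$ and $|k|\leq|j|$, and then its modulus is at most $6|j|$. By the inequalities of Cauchy--Schwarz and Hardy,
\[
\|\mathcal R\|_\infty\leq c\sum_{j\neq0}|j|^{5/2}|\hat b_j|\ \frac1{|j|}\sum_{|k|\leq|j|}\frac{|\hat m_k|}{(1+|k|)^{1/2}}
\leq c\|b\|_{H^{5/2}}\|m\|_{H^{-1/2}} .
\]
In particular, $\mathcal R$ is continuous in $(t,\theta)$. By (\ref{split}) and (\ref{NE}), $\|\mathcal R\|_\infty\leq cE^2$ and $\|b'\|_\infty\leq cE$.

\step{Step 4. Friction.} The energy does not bound $U$ pointwise, so we use $F$. Note that $v+i\Hi v=2\phi_1$. For every $l\geq1$, (\ref{Fsum}) gives
\[
|\phi_1|\leq\sum_{1\leq k<l}|\hat v_k|+|\phi_l|\leq c\|v\|_{H^{1/2}}\sqrt{1+\log l}+\sqrt{F/l} .
\]
At each point we choose $l=\lceil1+F\rceil$. If $c_1$ is large enough, we obtain
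\[
\tfrac\beta2\left(|U|+|\Hi U|\right)\leq c(1+E)(1+F)^{1/4}\leq K^2\left(1+F/K^2\right)^{1/4},
\]
as well as $2|b'|+\mu\leq K$ and $|\mathcal R|\leq K^2$.

The functions $w,m$ are continuous and locally $H^1$ in $(t,\theta)$, the flow of $U$ is $C^1$, and the right-hand sides of (\ref{eqm}) and (\ref{eqw}) are continuous. The integrated equations thus hold along almost every trajectory, and by continuity along all of them. This proves (\ref{ric1}) and (\ref{ric2}).\qed

\begin{proposition}\label{criterion}
Let $K\geq c_1(1+E)$. Assume that there is a closed arc $\Gamma_0\subset\Gamma$ such that
\begin{equation}\label{crit}
\min_{\Gamma_0}\Hi s_0\geq8K,\qquad\min_{\Gamma_0}s_0\leq-K,\qquad\max_{\Gamma_0}s_0\geq K .
\end{equation}
Then $T^*\leq\frac1{2K}$.
\end{proposition}
\pf Suppose that $T^*>\frac1{2K}$. Along the trajectory issued from $a\in\Gamma_0$, put $X=-w/K$, $Y=m/K$ and $\Phi=F/K^2$. We take $Kt$ as the new time, still denoted by $t$. On $[0,\frac12]$ we then have
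\[
\dot X\geq X^2-Y^2+\Phi-|X|-1-(1+\Phi)^{1/4},\qquad|\dot Y-2XY|\leq|Y|+(1+\Phi)^{1/4}.
\]

\step{Step 1. Two differential inequalities.} If $X\geq4$ and $XY^2\leq1$, then
\begin{equation}\label{grow}
\dot X\geq X^2-X-3+\tfrac34\Phi\geq\tfrac12\left(X^2+\Phi\right).
\end{equation}
If moreover $XY^2=1$, Young's inequality $2X^{1/2}(1+\Phi)^{1/4}\leq\frac32X+\frac{1+\Phi}{2X}$ gives
\begin{equation}\label{exit}
\tfrac d{dt}\left(XY^2\right)\geq\tfrac X2+\tfrac\Phi{2X}+4X-2-2X^{1/2}(1+\Phi)^{1/4}\geq3X-2-\tfrac1{2X}>0 .
\end{equation}

\step{Step 2. Connectedness.} The function $P=Y|X|^{1/2}$ is continuous in $(t,a)$. By (\ref{crit}), at $t=0$ we have $X\geq4$ on $\Gamma_0$, and $P$ takes both values $\pm1$. After shrinking $\Gamma_0$, we may assume that $|P(0,\cdot)|\leq1$ on $\Gamma_0$, with values $-1$ and $1$ at the endpoints.

As long as $|P(t,a)|\leq1$, (\ref{grow}) shows that $X\geq4$ and $\frac1X\leq\frac14-\frac t2$. This cannot last until $t=\frac12$. So there is a first time $t_a<\frac12$ at which $|P(t_a,a)|=1$. The sets
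\[
\Gamma_\pm=\{a\in\Gamma_0\mid P(t_a,a)=\pm1\}
\]
are nonempty and form a partition of $\Gamma_0$. If $a\in\Gamma_+$, then (\ref{exit}) provides $t_1>t_a$ such that $P(t_1,a)>1$ and $P(\cdot,a)>-1$ on $[0,t_1]$. These inequalities persist near $a$, so $\Gamma_+$ is open in $\Gamma_0$. The same holds for $\Gamma_-$, which contradicts the connectedness of $\Gamma_0$.\qed

\section{Action of an interior control on the wall shear rate}

We fix a nonempty open set $\Op\subset\Omega$ and begin with an approximation result of Runge type.

\begin{lemma}\label{runge}
The slip velocities of the fields $\Y(\curl\zeta,0)$, $\zeta\in C_c^\infty(\Op;\mathbb R^2)$, are smooth and form a dense subspace of $H^{5/2}(\Gamma)$.
\end{lemma}
\pf Smoothness follows from Lemma \ref{iso}. Let $\xi\in H^{-5/2}(\Gamma)$ vanish on this subspace. By Lemma \ref{iso}, there is $\chi\in L^2(\Omega)$ such that
\[
\langle\xi,U_y\rangle=(\chi,q_y)\qquad\mbox{for all } y\in V^3\mbox{ with } s_y=0 .
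\]
Compactly supported stream functions give $\Delta(\chi-\alpha\Delta\chi)=0$, so $\chi$ is analytic in $\Omega$. The assumption on $\xi$ gives $\nabla\chi=0$ in $\Op$. Hence $\chi$ is constant.

Now let $U$ be smooth. For $\psi\in H^4\cap H^1_0$ we can prescribe the traces of $\partial_n\psi$, $\partial_n^2\psi$ and $\partial_n^3\psi$ independently. We take $\partial_n\psi=U$, then choose $\partial_n^2\psi$ so that $s=0$, and finally $\partial_n^3\psi$ so that $\int_\Omega q=\int_\Gamma(\partial_n\psi-\alpha\partial_n\Delta\psi)=0$. It follows that $\langle\xi,U\rangle=0$, and $\xi=0$.\qed

We call \emph{protocol} any $\zeta\in C_c^\infty(]0,1[\times\Op;\mathbb R^2)$, and associate with it
\[
y_\zeta(t)=\Y(\curl\zeta(t),0),\qquad Z_\zeta=U_{y_\zeta},\qquad C(\zeta)=\mu\|\curl y_\zeta\|_{L^1(0,1;L^2)} .
\]
By Lemma \ref{runge}, the functions $Z_\zeta$ are dense in $L^1(0,1;H^{5/2})$. For $s_0\in H^{3/2}$ we set $\T_\zeta s_0=S(1)$, where
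\begin{equation}\label{fast}
\partial_tS+Z_\zeta S'+2Z_\zeta'S=-\beta Z_\zeta,\qquad S(0)=s_0 .
\end{equation}
When a protocol is performed quickly, it acts on the wall shear rate by $\T_\zeta$. The number $C(\zeta)$ bounds the amount of $q$ that viscosity creates meanwhile.

\begin{proposition}\label{impulse}
Let $y_0\in V^3$ and let $\zeta$ be a protocol. For every sufficiently small $\delta>0$ there is $u\in C_c^\infty(]0,\delta[\times\Op)$ such that $T^*>\delta$ and
\begin{equation}\label{imp}
\|s(\delta)-\T_\zeta s_0\|_{H^1}<1,\qquad\|q(\delta)\|_2<\|q_0\|_2+C(\zeta)+1 .
\end{equation}
\end{proposition}
\pf Put $\zeta_\delta(t)=\delta^{-1}\zeta(t/\delta)$, $\bar q=\curl\zeta_\delta$ and $\bar y=\Y(\bar q,0)$. The norm of $\bar y$ in $L^1(0,\delta;H^3)$ does not depend on $\delta$. For small $\delta$, Proposition \ref{local} with $f=0$ and $z_0=y_0$ gives a solution $z$ of (\ref{back}) on $[0,\delta]$. It satisfies $\|z\|_{H^3}\leq R$, with $R$ independent of $\delta$.

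The field $y=\bar y+z$ has $q_y=\bar q+q_z$ and $s_y=s_z$. Since $\curl(\bar q\,y^\perp)=y\cdot\nabla\bar q$ for $y^\perp=(-y_2,y_1)$, Lemma \ref{reform} shows that $y$ solves (\ref{state}) with
\[
u=\partial_t\zeta_\delta+\mu\zeta_\delta+\bar q\,y^\perp .
\]
This control belongs to $C([0,\delta];H^3)$ and has compact support in $]0,\delta[\times\Op$. As $\bar q(\delta)=0$, (\ref{back}) gives
\[
\|q_y(\delta)\|_2\leq\|q_0\|_2+C(\zeta)+c\delta R .
\]
The function $t\mapsto s_y(\delta t)$ solves (\ref{lin}) on $[0,1]$ with damping $\delta\mu$ and velocity $Z_\zeta(t)+\delta U_z(\delta t)$. By Lemma \ref{transport}, $s_y(\delta)\to\T_\zeta s_0$ in $H^1$ as $\delta\to0$. Thus (\ref{imp}) holds for small $\delta$. By Proposition \ref{stable}, it still holds if $u$ is replaced by a close enough mollification.\qed

The next lemma is the only place where the positivity of $\gamma$ is used. Its point is that $C_0$ does not depend on $K_1$.

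\begin{lemma}\label{pump}
Assume that $\gamma>0$. There is $C_0\geq0$ with the following property. For every $K_1>0$ there are $G\in H^{3/2}(\Gamma)$, a closed arc $\Gamma_0$, a number $C_1$ and protocols $(\zeta_j)_{j\geq1}$ such that
\begin{equation}\label{Gcond}
\|G\|_2<1,\qquad\min_{\Gamma_0}\Hi G>8K_1,\qquad\min_{\Gamma_0}G<-K_1,\qquad\max_{\Gamma_0}G>K_1,
\end{equation}
and
\[
\T_{\zeta_j}s_0=s_0+jG\quad\mbox{for all } s_0\in H^{3/2},\qquad C(\zeta_j)\leq2jC_0+C_1 .
\]
\end{lemma}
\pf We first describe the operations available on protocols.

\step{Step 1. Composition and inversion.} Equation (\ref{fast}) is invariant under changes of time. Hence the protocol $2\zeta(2t)+2\tilde\zeta(2t-1)$ acts by $\T_{\tilde\zeta}\T_\zeta$ and has cost $C(\zeta)+C(\tilde\zeta)$. Likewise, $-\zeta(1-t)$ acts by $\T_\zeta^{-1}$ and has cost $C(\zeta)$. The mapping $\T_\zeta$ is affine. If $\eta$ is the time-one map of $Z_\zeta$, the linear part $L_\zeta$ of $\T_\zeta$ satisfies
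\[
L_\zeta^{-1}g=(g\circ\eta)\,(\eta')^2 .
\]

\step{Step 2. One revolution.} By Lemma \ref{runge}, there is $\zeta^0\in C_c^\infty(\Op;\mathbb R^2)$ such that the slip velocity $Z$ of $\Y(\curl\zeta^0,0)$ is positive on $\Gamma$. Take $h\in C_c^\infty(]0,1[)$ with $h\geq0$ and $\int_0^1h=\int_\Gamma Z^{-1}d\theta$, and put $\zeta_*=h\zeta^0$ and $C_0=C(\zeta_*)$. Every trajectory $\theta(t)$ of $hZ$ goes exactly once around $\Gamma$. Along it, (\ref{fast}) gives
\[
\tfrac d{dt}\left(SZ^2\right)=-\beta hZ^3=-\beta Z^2\dot\theta .
\]
Therefore $\T_{\zeta_*}s_0=s_0-g_*$, where $g_*=\beta Z^{-2}\int_\Gamma Z^2d\theta$ is smooth and positive. For every protocol $\zeta$, we deduce that
\begin{equation}\label{conj}
\T_\zeta^{-1}\,\T_{\zeta_*}^{\mp j}\,\T_\zeta\,s_0=s_0\pm jL_\zeta^{-1}g_* .
\end{equation}
This operation has cost $jC_0+2C(\zeta)$.

\step{Step 3. A model for $G$.} Fix an odd function $g\in C_c^\infty(]-1,1[)$ with $|g|\leq1$, $g\leq0$ on $[0,1]$ and $g'(0)<0$. Its Hilbert transform on the line satisfies
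\[
\Hi_{\mathbb R}g(0)=-\tfrac1\pi\int_{\mathbb R}\tfrac{g(x)}x\,dx>0 .
\]
So there are $x_0,d\in\,]0,1[$ such that $\Hi_{\mathbb R}g\geq d$ on $[-x_0,x_0]$ and $g(-x_0)=-g(x_0)\geq d$. Put $M=9K_1/d$ and $G_0(\theta)=Mg(\theta/\varepsilon)$ for $|\theta|\leq\pi$. As $\varepsilon\to0$, we have $\|G_0\|_2\to0$ and
\[
\Hi G_0(\theta)=M(\Hi_{\mathbb R}g)(\theta/\varepsilon)+O(\varepsilon)\qquad\mbox{uniformly for }|\theta|\leq\varepsilon .
\]
We fix $\varepsilon$ so small that $G_0$ satisfies (\ref{Gcond}) on $\Gamma_0=[-\varepsilon x_0,\varepsilon x_0]$ and that $2\varepsilon\sqrt M<\int_\Gamma\sqrt{g_*}$.

\step{Step 4. Realization.} Choose a smooth $r>0$ with $r=\sqrt M$ on $[-\varepsilon,\varepsilon]$ and $\int_\Gamma r=\int_\Gamma\sqrt{g_*}$. The functions $\rho_\pm=r\pm G_0/(4\sqrt M)$ are positive and have the same integral as $r$, and $\rho_+^2-\rho_-^2=G_0$. The relations
\[
\int_0^{\eta_\pm(\theta)}\sqrt{g_*}=\int_0^\theta\rho_\pm
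\]
define smooth increasing diffeomorphisms $\eta_\pm$ of $\Gamma$ with $(g_*\circ\eta_\pm)(\eta_\pm')^2=\rho_\pm^2$. Each is the time-one map of a smooth time-dependent field, namely the one that generates $(1-t)\theta+t\eta_\pm(\theta)$.

We approximate these fields in $L^1(0,1;H^{5/2})$ by $Z_{\zeta_\pm}$, for suitable protocols $\zeta_\pm$. By Lemma \ref{transport}, used backwards in time with $\mu=\beta=0$, we can make $L_{\zeta_\pm}^{-1}g_*$ as close to $\rho_\pm^2$ in $H^1$ as we wish. Conditions (\ref{Gcond}) are open in $H^1$, so they are then satisfied by
\[
G=L_{\zeta_+}^{-1}g_*-L_{\zeta_-}^{-1}g_* .
\]
We obtain $\zeta_j$ by composing (\ref{conj}) for $\zeta_+$, with the upper sign, and (\ref{conj}) for $\zeta_-$, with the lower sign. This gives $C_1=2C(\zeta_+)+2C(\zeta_-)$.\qed

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{main1}.}
Let $C_0$ be given by Lemma \ref{pump}, let $c_2$ be such that $N(y)\leq c_2(\|q_y\|_2+\|s_y\|_2)$, as in (\ref{Nbound}), and set
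\[
K_1=c_1c_2(2C_0+1)+1 .
\]
Lemma \ref{pump} provides $G$, $\Gamma_0$ and $(\zeta_j)$. For each $j$, Proposition \ref{impulse} gives $\delta_j<T/2$ and $u_j\in C_c^\infty(]0,\delta_j[\times\Op)$ such that the solution $y_j$ exists beyond $\delta_j$ and
\[
\|s_j(\delta_j)-jG\|_{H^1}\leq C,\qquad\|q_j(\delta_j)\|_2\leq2jC_0+C,
\]
with $C$ independent of $j$. Since $\|G\|_2<1$,
\[
c_1\left(1+N(y_j(\delta_j))\right)\leq j(K_1-1)+c_1(1+2c_2C)\leq jK_1\qquad\mbox{for large } j .
\]
By the strict inequalities (\ref{Gcond}), $s_j(\delta_j)$ also satisfies (\ref{crit}) with $K=jK_1$ for large $j$. We apply Proposition \ref{criterion} with initial time $\delta_j$ and zero control, and obtain
\[
\delta_j<T^*\leq\delta_j+\tfrac1{2jK_1}<T\qquad\mbox{for large } j .
\]
This proves the first assertion. The second follows from it and from the last statement of Proposition \ref{apriori}.\qed

\noindent{\bf Proof of Theorem \ref{main2}.}
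(i) Take $c_0=c_1$. On the given arc, Lemma \ref{riccati} yields $\Hi s_0=-2w(0)\geq8K$, and Proposition \ref{criterion} applies.

(ii) By density we may assume that $y_0$ is smooth. Fix $K$ larger than $c_1(2+E)$, $1/\varepsilon$ and $\|s_0\|_\infty+\|\Hi s_0\|_\infty$. The trigonometric polynomials
\[
\ell_j(\theta)=\Big(\sum_{k=1}^j\tfrac1k\Big)^{-1}\sum_{k=1}^j\tfrac1k\,e^{ik\theta}
\]
satisfy $|\ell_j|\leq\ell_j(0)=1$. As $j\to\infty$, they tend to zero in $H^{1/2}$ and at every $\theta\neq0$. Given $j$, choose $\delta\in\,]0,\pi[$ with $20|\ell_j-1|\leq1$ on $[0,\delta]$, and then $l\geq j$ with $4|\ell_l(\pm\delta)|\leq1$. Define a real function $g$ by
\[
g+i\Hi g=K\left(20i\,\ell_j(\theta)+4\ell_l(\theta)-4\ell_l(\theta-\delta)\right).
\]
Then $\Hi g\geq11K$ on $[0,\delta]$, $g(0)\geq3K$ and $g(\delta)\leq-2K$. The smooth field $\tilde y_0=y_0+\Y(0,g)$ has wall shear rate $s_0+g$, which satisfies (\ref{crit}) on $[0,\delta]$ with strict inequalities. By Lemma \ref{iso},
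\[
\|\tilde y_0-y_0\|_{H^2}\leq c\|g\|_{H^{1/2}}\leq\min(\varepsilon,1)\qquad\mbox{if } j\mbox{ is large}.
\]
As $q_{\tilde y_0}=q_{y_0}$, we have $N(\tilde y_0)\leq N(y_0)+1$. All the assumptions of Proposition \ref{criterion} thus hold strictly for $\tilde y_0$, and hence on an $H^3$ neighbourhood of it. For these data, $T^*\leq\frac1{2K}\leq\varepsilon$.\qed

\noindent{\bf Proof of Theorem \ref{main3}.}
Let $\Op$ be a disc with closure in $\Omega$, and let $u$ be given by Theorem \ref{main1} for $y_0=0$. Then $\curl u\not\equiv0$, since otherwise $y=0$ would be a global solution. By Proposition \ref{stable}, the set of $\rho$ such that $T^*(\rho u)>T$ is open. It contains $0$ but not $1$. Let $\rho_*\in\,]0,1]$ be the smallest positive number outside this set, and let $y_\rho$ be the state associated with $\rho u$ for $0\leq\rho<\rho_*$.

\step{Step 1. The target.} By (\ref{NE}), $(y_\rho)$ is bounded in $L^\infty(I;V^1)$ and $(q_{y_\rho})$ is bounded in $L^\infty(I;L^2)$. Fix $\phi\in V^3$ in (\ref{weak}) and integrate by parts in the term containing $y\cdot\nabla A$. We see that $(y_\rho,\phi)+2\alpha(Dy_\rho,D\phi)$ is bounded in $H^1(I)$. So $(y_\rho)$ is weakly equicontinuous with values in $V^1$, and is relatively compact in $C(\bar I;L^2)$. Let $y_d$ be the limit of $y_{\rho_k}$ for some sequence $\rho_k\uparrow\rho_*$. Passing to the limit, we find that $y_d$ satisfies the first equation of (\ref{system}) in distributions, with the control $\rho_*u$. Since $\curl u\not\equiv0$, it follows that $y_d\neq y_\rho$ for every $\rho<\rho_*$.

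\step{Step 2. The admissible set.} Choose $h\in C_c^\infty(I\times(\Omega\setminus\bar\Op))$ with $\|\nabla h\|_{L^2(Q)}>\|u\|_{L^2(Q)}$, and put
\[
u_\rho=\rho u+(2-\rho)\nabla h,\qquad U_{ad}=\{u_\rho\mid0\leq\rho\leq\rho_*\}.
\]
The gradient is absorbed by the pressure, so the admissible pairs are exactly $(u_\rho,y_\rho)$ with $0\le\rho<\rho_*$. The function
\[
\|u_\rho\|^2_{L^2(Q)}=\rho^2\|u\|_{L^2(Q)}^2+(2-\rho)^2\|\nabla h\|_{L^2(Q)}^2
\]
decreases on $[0,1]$. Therefore $J(u_\rho,y_\rho)>\frac\lambda2\|u_{\rho_*}\|^2_{L^2(Q)}$ for every admissible pair, whereas $J(u_{\rho_k},y_{\rho_k})$ tends to this value. The infimum is not attained.\qed

\end{document}
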